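# Linear SCM Identification when the Gaussian Part Is Not Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural causal model (SCM) with Gaussian noise is known to be finitely identifiable if its confounders are mutually independent, have linearly independent loadings, and have no Gaussian component. The noise is then recovered as the Gaussian part of the observed vector. We ask how many Gaussian parts a random vector can have. A scalar has exactly one. We show that, for a vector, the covariance matrices that can be split off as Gaussian noise form an *arbitrary* nonempty compact downward closed set. Consequently, if the confounders are uncorrelated rather than independent, every nonempty compact set of causal-effect matrices with a given causal order is exactly the set compatible with some sub-Gaussian observed distribution. We then determine how much independence restores finite identifiability: *(i)* threewise independence suffices for any number of confounders, and *(ii)* pairwise independence does not.

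## 1 Introduction

Predicting the outcome of an intervention requires the coefficients of a causal model, whereas data usually provide only the joint distribution of the observed variables. Identifiability asks how many models share this distribution. The question is hardest when unobserved confounders influence the observed variables.

Sanjaroon & Ramazi (2025) studied the linear SCM $X:=AX+BH+CZ$, where the noise $Z$ is Gaussian and the confounders $H$ are mutually independent and have no Gaussian component. They showed that at most $n!$ such models generate the same distribution of $n$ observed variables, and only one if the causal order is known. Their argument equates the Gaussian factors of two characteristic functions. This fixes the noise covariance, whose Cholesky factors give $A$ and $C$.

That step makes no visible use of independence among the confounders. It suggests that every random vector splits in one way into Gaussian noise and a remainder without a Gaussian component. If so, causal effects would be identifiable however the confounders depend on each other. This paper determines what the set of such splittings can be.

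### 1.1 Related Literature on Gaussian Components and Dependent Sources

Linear mixtures of independent variables are treated by Kagan et al. (1973) and, as independent component analysis, by Comon (1994). Forré (2026, Theorems 6.7 and 6.12) proves that a scalar variable has an essentially unique Gaussian part. He also proves that mutually independent sources without Gaussian components are identifiable under Gaussian noise of unknown covariance. Schwarz & Van Bellegem (2010) identify an unknown scalar noise variance by a similar argument.

The mere failure of uniqueness for vectors is easy to obtain. Two incomparable symmetric matrices have no greatest lower bound (Kadison, 1951), and their maximal lower bounds form a continuum (Stott, 2016). Applying this to a mixture of two Gaussians gives our Example 1. Sets of common lower bounds are convex, however, so this mechanism does not explain isolated or disconnected solutions.

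Mesters & Zwiernik (2024) replace independence by zero restrictions on a cumulant or moment tensor. Ribot et al. (2025) prove identifiability for pairwise mean independent sources. These results concern noiseless mixtures and need a higher-order tensor that exists and is sufficiently generic. Tramontano et al. (2024) allow nonlinear confounding, with a known graph and non-Gaussian errors. Here the graph and the Gaussian noise are unknown, and neither genericity nor moments beyond the second are assumed.

### 1.2 Contribution

Our contributions are as follows. *(1)* We characterize the possible sets of Gaussian components of a random vector (Theorem 1). In particular, a vector can have exactly two Gaussian parts, or any other positive finite number. *(2)* With uncorrelated confounders, we show that the identified set of causal effects can be any nonempty compact set (Theorem 2). This happens with sub-Gaussian confounders, whereas tails lighter than every Gaussian exclude it (Proposition 1). *(3)* We prove finite identifiability under threewise independence (Theorem 3). *(4)* We show that pairwise independence is insufficient, by constructing three pairwise independent confounders whose joint law is invariant under a circle of rotations (Theorem 4).

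Section 2 formulates the problem. Section 3 treats uncorrelated confounders, and Section 4 treats pairwise and threewise independent ones. Section 5 compares the results, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 System Model and Preliminaries

### 2.1 Notations

The characteristic function (CF) of $Y$ is $\phi_Y$, and $\gamma_V$ is the density of $\mathcal N(0,V)$. We write $\Sigma\preceq\Gamma$ if $\Gamma-\Sigma$ is positive semidefinite, and $\Sigma\prec\Gamma$ if it is positive definite. For a set $\mathcal K$ of positive semidefinite matrices, let
$${\downarrow}\mathcal K=\{\Sigma:0\preceq\Sigma\preceq\Gamma\text{ for some }\Gamma\in\mathcal K\}.$$
The set $\mathcal K$ is *downward closed* if ${\downarrow}\mathcal K=\mathcal K$. A random vector $Y$ is *sub-Gaussian* if $E[e^{\lambda|Y|^2}]<\infty$ for some $\lambda>0$.

### 2.2 Problem Formulation

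Consider the SCM
$$X:=AX+BH+CZ,\tag{1}$$
where $X\in\mathbb R^n$, $n\ge2$, the graph of $A$ is acyclic, and $C$ is diagonal with positive diagonal. The noise $Z\sim\mathcal N(0,I_n)$ is independent of $H\in\mathbb R^k$. The confounders satisfy $E[H]=0$ and $E[HH^\top]=I_k$, but need not be independent. Solving (1) gives
$$X=MH+QZ,\qquad M=(I_n-A)^{-1}B,\qquad Q=(I_n-A)^{-1}C.$$
We call $\Sigma=QQ^\top$ the *noise covariance*. Given $\Sigma$ and a causal order, $Q$ is the corresponding Cholesky factor, and it determines $A$ and $C$. Thus each pair $(M,\Sigma)$ comes from at most $n!$ SCMs.

**Definition 1 (Gaussian components and parts)** *The set of Gaussian components of a random vector $Y$ is*
$$\mathcal G(Y)=\{\Sigma\succeq0:\ \phi_Y(t)\,e^{t^\top\Sigma t/2}\text{ is a CF}\}.$$
*Its maximal elements under $\preceq$ are the Gaussian parts of $Y$. If $\mathcal G(Y)=\{0\}$, then $Y$ is Gaussian-free.*

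Equivalently, $\Sigma$ is a Gaussian part if $Y$ is distributed as the independent sum of $\mathcal N(0,\Sigma)$ and a Gaussian-free vector. Every SCM below satisfies the following two assumptions of Sanjaroon & Ramazi (2025).

**Assumption 1** *Each confounder $H_i$ is Gaussian-free.*

**Assumption 2** *The matrix $M$ has rank $k$.*

**Definition 2 (Finite identifiability)** *Two SCMs are equivalent if their observed vectors have the same distribution. An SCM is finitely identifiable within a class if the equivalent SCMs in that class have finitely many triples $(A,B,C)$.*

The number of confounders is not assumed known. We do not distinguish SCMs that differ only by reordering the confounders or changing their signs.

**Definition 3 (Limited independence)** *Random variables are pairwise (resp. threewise) independent if every subfamily of at most two (resp. three) is mutually independent.*

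## 3 Linear SCM with Uncorrelated Confounders

The following lemma links Gaussian parts to identifiability.

**Lemma 1** *For every random vector $Y$, the set $\mathcal G(Y)$ is nonempty, compact, and downward closed. The noise covariance of SCM (1) is a Gaussian part of $X$.*

For a scalar, $\mathcal G(Y)$ is therefore an interval, and the Gaussian part is unique. The main result states that Lemma 1 lists all the restrictions on $\mathcal G(Y)$.

**Theorem 1** *Let $\mathcal K$ be a nonempty compact set of positive semidefinite $n\times n$ matrices, and let $S\succ\Gamma$ for all $\Gamma\in\mathcal K$. There is a zero-mean sub-Gaussian vector $X$ with covariance $S$ such that*
$$\mathcal G(\Pi X)={\downarrow}\{\Pi\Gamma\Pi^\top:\Gamma\in\mathcal K\}\tag{2}$$
*for every matrix $\Pi$ with $n$ columns and orthonormal rows. In particular, a set equals $\mathcal G(X)$ for some $X$ if and only if it is nonempty, compact, and downward closed.*

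Distinct symmetric matrices with equal trace are incomparable, which gives the next corollary.

**Corollary 1** *Every nonempty compact set of positive semidefinite matrices with a common trace is the set of Gaussian parts of a sub-Gaussian vector. For $n\ge2$, the number of Gaussian parts can thus be any positive integer, countably infinite, or the continuum.*

To obtain SCMs from these Gaussian parts, each remainder must be a mixture of uncorrelated confounders that are *individually* Gaussian-free. The control of projections in (2) makes this possible.

**Theorem 2** *Let $\mathcal A$ be any nonempty compact set of strictly lower triangular $n\times n$ matrices. There is a sub-Gaussian vector $X$ with the following property. A matrix $A$ occurs in an SCM (1) that generates $X$, has the causal order $X_1,\dots,X_n$, and satisfies Assumptions 1 and 2, if and only if $A\in\mathcal A$.*

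For instance, some distribution of $(X_1,X_2)$ is compatible with the effects $+1$ and $-1$ of $X_1$ on $X_2$, and with no other value. For another distribution, the compatible effects form the Cantor set.

The next proposition shows that, for such examples, "some $\lambda$" in the sub-Gaussian condition on the confounders cannot be replaced by "all $\lambda$".

**Proposition 1** *If every linear combination of the confounders of SCM (1) is Gaussian-free, then $\Sigma$ is the only Gaussian part of $X$. The equivalent SCMs then have at most $n!$ pairs $(A,C)$, and one for each causal order. The condition holds if the law of $H$ has an atom, or if $E[e^{\lambda|H|^2}]<\infty$ for all $\lambda$.*

## 4 Linear SCM with Pairwise or Threewise Independent Confounders

We now restrict the dependence among the confounders instead of their tails.

**Theorem 3** *Within the class of SCMs that satisfy Assumptions 1 and 2 and have threewise independent confounders, every SCM is finitely identifiable.*

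The proof shows that any ambiguity comes from the confounders whose moments are all finite. This gives a stronger conclusion for heavy tails.

**Corollary 2** *Consider the class of SCMs that satisfy Assumptions 1 and 2 and have pairwise independent confounders. If at most two confounders of such an SCM have finite moments of all orders, then all equivalent SCMs in the class share its $M$ and $\Sigma$. Hence there are at most $n!$ of them.*

The next theorem shows that "threewise" in Theorem 3 and "two" in Corollary 2 are optimal.

**Theorem 4** *There is a zero-mean vector in $\mathbb R^3$ with identity covariance and pairwise independent Gaussian-free entries whose law is invariant under every rotation $R_\theta$ about the axis $(1,1,1)$.*

For $3\le k\le n$, append $k-3$ independent random signs to this vector. For any $(A,B,C)$ satisfying Assumption 2, the triples $(A,\,B\operatorname{diag}(R_\theta,I_{k-3}),\,C)$ then form a continuum of equivalent SCMs.

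## 5 Comparison of Identifiability Results for Different Dependence Structures

The following remarks compare the cases under Assumptions 1 and 2.

**Remark 1 (Identifiability of the SCM)**

- **Mutually independent confounders:** there are at most $n!$ equivalent SCMs (Sanjaroon & Ramazi, 2025).
- **Threewise independent confounders:** there are finitely many.
- **Pairwise independent confounders:** there can be a continuum whenever $k\ge3$.

**Remark 2 (Causal effects given the causal order)**

- **Mutually independent confounders:** $A$ is unique (Sanjaroon & Ramazi, 2025).
- **Bounded or discrete confounders, however dependent:** $A$ is unique.
- **Threewise independent confounders:** $A$ lies in a finite set.
- **Uncorrelated confounders:** the compatible matrices $A$ can form any nonempty compact set.

## 6 Numerical Examples

The distributions in Theorem 1 are obtained by duality. Two simpler instances of non-uniqueness can be written down explicitly.

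**Example 1** Let $X$ be the equal mixture of $\mathcal N(0,\operatorname{diag}(5,3))$ and $\mathcal N(0,\operatorname{diag}(3,5))$. Let $H$ equal $(\sqrt2N,0)$ or $(0,\sqrt2N)$ according to a fair coin, where $N$ is standard Gaussian. The confounders are uncorrelated, and each is Gaussian-free because it has an atom. For $|\theta|<\log2$, the vector $X$ is generated by
$$M=\begin{bmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{bmatrix},\qquad \Sigma=\begin{bmatrix}4-\cosh2\theta&-\sinh2\theta\\-\sinh2\theta&4-\cosh2\theta\end{bmatrix}.$$
The effect of $X_1$ on $X_2$ is $\Sigma_{21}/\Sigma_{11}$, which takes every value in $(-1,1)$.

**Example 2** The Gaussian part can be non-unique even when the true confounders are independent. Let $X=\sqrt3H+2Z\in\mathbb R^2$, where the $\sqrt3H_i$ are independent with density $x^2\gamma_1(x)$. They are Gaussian-free because this density has a zero. Thus $4I_2$ is a Gaussian part, and $\phi_X(t)=(1-t_1^2)(1-t_2^2)e^{-5|t|^2/2}$. Put
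$$\Sigma'=\tfrac15\begin{bmatrix}13&8\\8&13\end{bmatrix},\qquad T=5I_2-\Sigma',\qquad u=T^{-1}x.$$
Then $\phi_X(t)e^{t^\top\Sigma't/2}$ is the Fourier transform of
$$(1+\partial_1^2)(1+\partial_2^2)\gamma_T(x)=\left[(u_1u_2-\tfrac34)^2+\tfrac14(u_1-u_2)^2\right]\gamma_T(x)\ge0.$$
Hence $\Sigma'\in\mathcal G(X)$. Since $\Sigma'$ has the eigenvalue $21/5>4$, it lies below a second Gaussian part. This is consistent with the theorem of Sanjaroon & Ramazi, which requires independence in the competing model too.

## 7 Conclusion

Apart from compactness and downward closure, nothing restricts the Gaussian components of a random vector. Gaussian-free confounders therefore do not by themselves identify causal effects. Very light tails restore uniqueness for a given order, and threewise independence restores finite identifiability.

The continuum in Theorem 4 changes $B$ but keeps $A$ and $C$ fixed. We have not determined whether pairwise independence alone leaves finitely many pairs $(A,C)$. We have also not addressed estimation from finite samples.

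## A Appendix

We repeatedly use that $\Sigma\in\mathcal G(Y)$ implies $\Pi\Sigma\Pi^\top\in\mathcal G(\Pi Y)$ for every matrix $\Pi$.

**Proof of Lemma 1:** The set contains $0$. It is downward closed because products of CFs are CFs, and closed by Lévy's continuity theorem. It is bounded because $e^{t^\top\Sigma t/2}\le1/|\phi_Y(t)|\le2$ on a fixed ball about the origin.

Suppose $\Sigma+\Delta\in\mathcal G(X)$ with $\Delta\succeq0$. Then $\Delta\in\mathcal G(MH)$. If $u^\top M$ equals $0$ or some $e_i^\top$, then $u^\top MH$ is Gaussian-free, so $u^\top\Delta u=0$ and $\Delta u=0$. Such vectors $u$ span $\mathbb R^n$ by Assumption 2. Hence $\Delta=0$. $\square$

For Theorem 1 we need Choquet's theorem on adapted spaces.

**Lemma 2 (Choquet; see Schmüdgen, 2017, Chapter 1)** *Let $\mathcal E$ be a vector space of real continuous functions on a locally compact Hausdorff space, and let $\mathcal E_+$ be its nonnegative elements. Suppose that $\mathcal E=\mathcal E_+-\mathcal E_+$, that $\mathcal E$ contains a strictly positive function, and that every $f\in\mathcal E_+$ is $o(g)$ at infinity for some $g\in\mathcal E_+$. Then every linear functional on $\mathcal E$ that is nonnegative on $\mathcal E_+$ is integration against a positive Radon measure.*

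**Proof of Theorem 1:** Fix $\epsilon\in(0,1)$ such that $T=S-\epsilon I_n\succ\Gamma$ for all $\Gamma\in\mathcal K$. The density of $X$ will be $\rho*\gamma_T$ for a signed measure $\rho$.

Call a finite signed measure $\rho$ *feasible* if $\rho*\gamma_{T-\Gamma}\ge0$ for all $\Gamma\in\mathcal K$. Call $(\Pi,\Sigma)$ a *test* if $\Pi$ has orthonormal rows, $0\preceq\Sigma\prec\Pi T\Pi^\top$, and $\Sigma$ lies outside the right side of (2). For a test, put
$$V=\Pi T\Pi^\top-\Sigma,\qquad f_\rho(y)=\int\gamma_V(y-\Pi x)\,d\rho(x).$$
We construct one feasible $\rho$ such that $f_\rho$ takes a negative value for every test.

**Step 1: one test.** We claim that each test admits a finitely supported feasible $\rho$ with $f_\rho(0)<0$.

Let $\mathcal E$ consist of the functions $(y,\Gamma)\mapsto(\rho*\gamma_{T-\Gamma})(y)$ on $\mathbb R^n\times\mathcal K$, with $\rho$ finitely supported. Each function determines its $\rho$. The first two conditions of Lemma 2 are immediate. The third holds because, for fixed $x$,
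$$\sum_{i=1}^n\frac{\gamma_{T-\Gamma}(y-x-e_i)+\gamma_{T-\Gamma}(y-x+e_i)}{\gamma_{T-\Gamma}(y-x)}\longrightarrow\infty$$
as $|y|\to\infty$, uniformly in $\Gamma\in\mathcal K$.

If the claim fails, $\rho\mapsto f_\rho(0)$ is nonnegative on $\mathcal E_+$. Applying Lemma 2 and taking $\rho=\delta_x$ gives a nonzero positive measure $m$ with
$$\gamma_V(\Pi x)=\int\gamma_{T-\Gamma}(y-x)\,dm(y,\Gamma)\qquad\text{for all }x.$$
Take $(y_0,\Gamma_0)$ in the support of $m$. Bound the integral below by its part over a small neighborhood of this point, set $x=\lambda z$, and compare the logarithms as $\lambda\to\infty$. Shrinking the neighborhood gives
$$z^\top\Pi^\top V^{-1}\Pi z\le z^\top(T-\Gamma_0)^{-1}z\qquad\text{for all }z.$$
Thus $V^{-1/2}\Pi(T-\Gamma_0)^{1/2}$ has norm at most one, and so does its transpose. Hence $\Pi(T-\Gamma_0)\Pi^\top\preceq V$, that is, $\Sigma\preceq\Pi\Gamma_0\Pi^\top$. This contradicts the definition of a test.

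**Step 2: all tests.** Since $\mathcal K$ is compact, the tests of each dimension form an open set among the pairs with $\Pi\Pi^\top=I$ and $\Sigma\succeq0$. By Step 1, continuity, and rescaling, all tests are covered by compact sets of tests $\mathcal T_1,\mathcal T_2,\dots$ with the following property. There are a finitely supported feasible $\rho_j$ and a unit vector $u_j$ such that
$$f_{\rho_j}(0)\le-3,\qquad|\Pi u_j|\ge1/2\qquad\text{on }\mathcal T_j.$$
With $\sigma=\|T\|$, we also have $\gamma_V(y)\le b_je^{-|y|^2/(2\sigma)}$ on $\mathcal T_j$ for some constant $b_j$.

Let $\pi_j$ be the translate of $\rho_j$ by $R_ju_j$, multiplied by $w_j=e^{-R_j^2/(16\sigma)}$. Fix a small $\eta>0$, and choose $R_1,R_2,\dots$ successively so large that:

- **(a)** $f_{\beta+\pi_1+\dots+\pi_{j-1}}(R_j\Pi u_j)\le w_j$ on $\mathcal T_j$, for every positive measure $\beta$ of mass at most one on the ball $|x|\le2\sqrt n$;
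- **(b)** $\int e^{|x|^2/(32\sigma)}\,d|\pi_j|\le2^{-j}\min\{\eta,\,w_1/b_1,\dots,w_{j-1}/b_{j-1}\}$.

This is possible because the left sides are at most $e^{-R_j^2/(8\sigma)+O(R_j)}$ and $e^{-R_j^2/(32\sigma)+O(R_j)}$, respectively.

By (b), $\pi=\sum_j\pi_j$ converges in total variation. It is feasible, so its mass is nonnegative. Its mass and its first and second moments are $O(\eta)$. For small $\eta$, we can therefore choose $\beta$ as in (a) so that $\rho=\beta+\pi$ has mass $1$, mean $0$, and second moment matrix $\epsilon I_n$. Indeed, a multiple of the uniform law on the $2n$ points $\mu\pm\sqrt n\,U^{1/2}e_i$ works, for suitable $\mu$ near $0$ and $U$ near $\epsilon I_n$.

The measure $\rho$ is feasible. For a test in $\mathcal T_j$, (a) bounds the terms before $\pi_j$ and (b) bounds those after it, so
$$f_\rho(R_j\Pi u_j)\le w_j-3w_j+w_j<0.\tag{3}$$

**Step 3: the vector $X$.** For $\Gamma\in\mathcal K$, the function $\rho*\gamma_T$ is the convolution of the probability density $\rho*\gamma_{T-\Gamma}$ with $\mathcal N(0,\Gamma)$. It is thus the density of a vector $X$ with $\mathcal K\subseteq\mathcal G(X)$, which gives "$\supseteq$" in (2). This vector has mean $0$ and covariance $S$, and it is sub-Gaussian by (b).

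For a test, $\phi_{\Pi X}(t)e^{t^\top\Sigma t/2}$ is the Fourier transform of the continuous integrable function $f_\rho$. By (3), $\Sigma\notin\mathcal G(\Pi X)$.

Finally, suppose some $\Sigma\in\mathcal G(\Pi X)$ lies outside the right side of (2). Let $\lambda_0\in[0,1)$ be the largest number for which $\lambda_0\Sigma$ lies inside it. Then $\lambda_0\Sigma\prec\Pi T\Pi^\top$. For $\lambda$ slightly above $\lambda_0$, the pair $(\Pi,\lambda\Sigma)$ is a test with $\lambda\Sigma\in\mathcal G(\Pi X)$, a contradiction. This proves (2). The last assertion follows from $\Pi=I_n$ and Lemma 1. $\square$

**Proof of Theorem 2:** For $A\in\mathcal A$, put
$$\Sigma_A=(I_n-A)^{-1}\operatorname{diag}\big(c_1(A)^2,\dots,c_n(A)^2\big)(I_n-A)^{-\top}.$$
We choose positive continuous functions $c_i$ and a constant matrix $S=\operatorname{diag}(s_1,\dots,s_n)$ so that all leading principal minors of $S-\Sigma_A$ equal one.

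Suppose this has been done for the indices below $i$. The leading $i\times i$ block of $\Sigma_A$ does not involve $c_{i+1},\dots,c_n$, and it involves $c_i$ only through the summand $c_i^2$ in its last diagonal entry. The $i$th minor is therefore $s_i-c_i(A)^2-h_i(A)$, where $h_i$ is continuous and already determined. Set
$$s_i=2+\max_{\mathcal A}h_i,\qquad c_i(A)^2=s_i-1-h_i(A)\ge1.$$
It follows that $S-\Sigma_A=M_AM_A^\top$, with $M_A$ lower triangular with unit diagonal. Take $X$ from Theorem 1 for this $S$ and $\mathcal K=\{\Sigma_A:A\in\mathcal A\}$.

(sufficiency) Let $A\in\mathcal A$. Then $X$ is distributed as the independent sum of $\mathcal N(0,\Sigma_A)$ and a vector $W$. The vector $H=M_A^{-1}W$ has mean zero and identity covariance.

Let $v^\top$ be the $i$th row of $M_A^{-1}$, so $v_i=1$ and $v_j=0$ for $j>i$. For every $A'\in\mathcal A$, the $i$th entry of $M_{A'}^\top v$ equals one. Hence
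$$v^\top\Sigma_{A'}v=v^\top Sv-|M_{A'}^\top v|^2\le v^\top Sv-1=v^\top\Sigma_Av.$$
By (2), $\max\mathcal G(v^\top X)=v^\top\Sigma_Av$. Since $v^\top X$ is distributed as the independent sum of $H_i$ and $\mathcal N(0,v^\top\Sigma_Av)$, the confounder $H_i$ is Gaussian-free. The SCM with this $A$, $B=(I_n-A)M_A$, and $C=\operatorname{diag}(c_i(A))$ has all the required properties.

(necessity) By Lemma 1, the noise covariance of any SCM generating $X$ is maximal in ${\downarrow}\mathcal K$. It therefore equals $\Sigma_A$ for some $A\in\mathcal A$. Under the stated causal order, uniqueness of the Cholesky factor shows that the effect matrix of the SCM is $A$. $\square$

**Proof of Proposition 1:** Let $\Sigma'\in\mathcal G(X)$. If $v^\top(\Sigma'-\Sigma)v>0$, this number lies in $\mathcal G(v^\top MH)$, which is impossible. So $\Sigma'\preceq\Sigma$, and Lemma 1 gives the claims about equivalent SCMs. A scalar $Y$ with a nonzero Gaussian component has no atom and satisfies $E[e^{\lambda Y^2}]=\infty$ for large $\lambda$. This proves the last sentence. $\square$

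For Theorem 3, fix the observed vector $X$ and its covariance $S$. A *frame* of a subspace $\mathcal U\subseteq\mathbb R^n$ is a basis $v_1,\dots,v_m$ of $\mathcal U$ such that $(v_i^\top X)_i$ is distributed as $H+N$. Here $N$ is Gaussian and independent of $H$, and the entries of $H$ are nonconstant, Gaussian-free, and pairwise independent.

The lines $\mathbb Rv_i$ are the *axes* of the frame, and the dual basis $x_1,\dots,x_m$ gives its *coordinates*. Any subfamily of a frame is a frame of its span. No $v_i^\top X$ is Gaussian, since dividing CFs would make $H_i$ Gaussian or constant.

The first part of the next lemma is a version of the uniqueness of the non-Gaussian subspace (Theis et al., 2011).

**Lemma 3** *In all SCMs generating $X$, the matrix $M$ has the same column space $\mathcal V$. If the confounders are pairwise independent, the vectors $v_i\in\mathcal V$ with $v_i^\top M=e_i^\top$ form a frame of $\mathcal V$. Its axes determine $\Sigma$, and determine $M$ up to the order and signs of its columns.*

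**Proof.** For any SCM generating $X$,
$$\phi_X(t)e^{t^\top St/2}=\phi_H(M^\top t)e^{|M^\top t|^2/2}.$$
Suppose two such SCMs have $M'^\top u=0$ and $c=M^\top u\ne0$. Since $M^\top$ is onto, $\phi_H(s)e^{|s|^2/2}$ is invariant under translations along $c$. With $P$ the orthogonal projection onto $c^\perp$, this gives
$$\phi_H(s)=\phi_H(Ps)\,e^{-(c^\top s)^2/(2|c|^2)}.$$
Any $H_i$ with $c_i\ne0$ then violates Assumption 1. By symmetry, the column spaces agree.

The $v_i$ form a frame by definition. Assumption 1 gives $\operatorname{Var}(v_i^\top X)-\max\mathcal G(v_i^\top X)=1$, which fixes $v_i$ on its axis up to sign. These vectors determine $M$, and $\Sigma=S-MM^\top$. $\square$

**Lemma 4** *Let $\mathcal L$ be the subspace of those $t\in\mathcal U$ for which $t^\top X$ has finite moments of all orders.*

1. *In every frame of $\mathcal U$, the axes contained in $\mathcal L$ span $\mathcal L$.*
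2. *If two frames of $\mathcal U$ have the same axes in $\mathcal L$, then all their axes agree.*

**Proof.** Write $Y_i=v_i^\top X$. Expanding $(H_i+N_i)(H_j+N_j)$ and using independence shows that
$$Y_i,Y_j\in L^p\ \Longrightarrow\ Y_iY_j\in L^p\qquad(i\ne j).\tag{4}$$

(Part 1) Let $t=\sum t_iv_i\in\mathcal L$. If all $t_iY_i$ lie in $L^p$, then by (4) so does
$$\sum_it_i^2Y_i^2=(t^\top X)^2-\sum_{i\ne j}t_it_jY_iY_j.$$
Hence all $t_iY_i$ lie in $L^{2p}$. Starting from $p=2$, we obtain $v_i\in\mathcal L$ whenever $t_i\ne0$.

(Part 2) We first show that an axis determines its coordinate up to scale. Near the origin of $\mathcal U$, the function $\Psi(t)=\log\phi_X(t)+t^\top St/2$ is continuously differentiable. Put $\psi_i(\tau)=\Psi(\tau v_i)$. For $i\neq j$, pairwise independence gives $\Psi(\tau v_i+\tau'v_j)=\psi_i(\tau)+\psi_j(\tau')$, and $\psi_j'(0)=0$. The differential of $\Psi$ at $\tau v_i$ is therefore $\psi_i'(\tau)x_i$. It is nonzero for some small $\tau$, since otherwise $Y_i$ would have Gaussian moments and be Gaussian.

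Now use induction on $m=\dim\mathcal U$. The cases $m\le1$ and $\mathcal L=\mathcal U$ are trivial. Otherwise, we claim that the two frames share a coordinate up to scale. If they do not, the function
$$\xi\mapsto\sum_{i<j}\big(|\xi(v_i)\xi(v_j)|+|\xi(v_i')\xi(v_j')|\big)$$
on the dual of $\mathcal U$ vanishes only at zero. By homogeneity it is at least $c|\xi|^2$ for some $c>0$. Apply this to $\xi(t)=t^\top X$. By (4), $\xi\in L^p$ implies $\xi\in L^{2p}$, so $\mathcal L=\mathcal U$, a contradiction.

Say $x_1$ is proportional to $x_1'$. The remaining vectors of both frames are frames of $\ker x_1$ with the same axes in $\mathcal L\cap\ker x_1$. By induction, all these axes agree, and hence so do their coordinates on $\mathcal U$, up to scale. The two dual bases thus agree up to order and scale, and so do the bases. $\square$

**Proof of Theorem 3:** Take $\mathcal U=\mathcal V$ and $\ell=\dim\mathcal L$. By Lemmas 3 and 4, it suffices to show that $\mathcal L$ has finitely many frames of unit vectors whose $H$ is threewise independent.

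For $d\ge3$, let $\kappa_d(t_1,\dots,t_d)$ be the joint cumulant of $t_1^\top X,\dots,t_d^\top X$, a symmetric multilinear form on $\mathcal L$. By Hilbert's basis theorem, the ideal generated by the polynomials $\kappa_d(t,\dots,t)$, $d\ge3$, is generated by those with $d\le D$, for some $D$. At a common zero, $t^\top X$ is Gaussian or constant. Each frame therefore admits $d_1,\dots,d_\ell\in\{3,\dots,D\}$ with $\kappa_{d_i}(v_i,\dots,v_i)\ne0$.

Fix one of these finitely many tuples. Gaussian summands do not affect cumulants of order at least three. By threewise independence, such a cumulant vanishes if its arguments are frame vectors and exactly two or three distinct ones occur. Hence each frame with the fixed tuple solves
$$|v_i|^2=1,\qquad\kappa_{d_i}(v_i,\dots,v_i,v_j)=0\quad(i\ne j).\tag{5}$$
This is a system of $\ell^2$ polynomial equations in $\ell^2$ unknowns.

Perturb each $v_j$ in the direction $\sum_lK_{lj}v_l$. In the equation indexed by $(i,j)$, varying a copy of $v_i$ gives cumulants in $v_i,v_l,v_j$ in which $v_i$ and $v_j$ both still occur. These vanish. Varying $v_j$ gives $K_{ij}\,\kappa_{d_i}(v_i,\dots,v_i)$. A vector in the kernel of the Jacobian thus has $K_{ij}=0$ for $i\ne j$, and the norm equations then give $K_{ii}=0$.

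The frame is therefore a nonsingular solution of (5). By Bézout's theorem there are finitely many such solutions. $\square$

**Proof of Corollary 2:** By Lemma 4, $\dim\mathcal L\le2$. If $\dim\mathcal L\le1$, the axes in $\mathcal L$ are trivially unique. If $\dim\mathcal L=2$, the two confounders in any frame of $\mathcal L$ are mutually independent. For mutually independent, nonconstant, Gaussian-free sources under Gaussian noise, a mixing matrix of full column rank is unique up to the order and scale of its columns (Forré, 2026, Theorem 6.12). So the axes in $\mathcal L$ are again unique. Lemmas 4 and 3 complete the proof. $\square$

**Proof of Theorem 4:** Let $\delta>0$ be a small absolute constant, put $a_j=\delta/j$, and define
$$f_J(y)=e^{-y^2/2}\prod_{j=1}^J(1+a_jy^2)e^{-a_jy^2}.$$
We construct a rotation-invariant function on $\mathbb R^3$ with pair marginals $f_J\otimes f_J$, prove that it is nonnegative, and let $J\to\infty$. All implied constants are independent of $J$, $y$, and $\delta$.

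**Step 1: the marginals.** Put $p=y_1+y_2$, $\nu=y_1^2+y_2^2$, and $w=(p^2-\nu)/2$. Then
$$f_J(y_1)f_J(y_2)=F(p,\nu):=e^{-\nu/2}\prod_jF_j,\qquad F_j=q_je^{-a_j\nu},\qquad q_j=1+a_j\nu+a_j^2w^2.$$
The function $F$ is a polynomial in $(p,\nu)$ times a decaying exponential in $\nu$. For $y\in\mathbb R^3$ and $p_0=y_1+y_2+y_3$, define
$$g_J(y)=-\frac1\pi\int_{\mathbb R}\partial_\nu F(p_0-is,\,|y|^2+s^2)\,ds.$$
This function is real and continuous. It depends only on $p_0$ and $|y|$, so it is invariant under permutations and under every $R_\theta$. With $z=y_3-is$, the mean value property on the circles $|z|=\text{const}$ gives
$$\int g_J\,dy_3=-\frac1\pi\int_{\mathbb C}\partial_\nu F(p+z,\nu+|z|^2)\,d^2z=-\int_0^\infty\partial_\nu F(p,\nu+\tau)\,d\tau=F(p,\nu).$$

To prove positivity, fix $y\ne0$. Regard all the functions above as functions of $\zeta\in\mathbb C$ through $p=p_0-\zeta$ and $\nu=|y|^2-\zeta^2$. We have $-\partial_\nu F=FW$, where
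$$W=\frac12+\sum_jW_j,\qquad W_j=a_j-\frac{a_j(1-a_jw)}{q_j}=\frac{a_j^2(\nu+w+a_jw^2)}{q_j}.$$
The product $FW$ is a polynomial times $e^{c\zeta^2}$ with $c>0$. Shifting the contour therefore gives
$$\pi g_J(y)=\int_{\mathbb R}(FW)(x+is)\,ds\qquad\text{for every real }x.\tag{6}$$
From now on $|x|\le|y|/100$. At such points $\nu>0$ and $\nu+w=(\nu+p^2)/2>0$, so $F(x)>0$ and $W(x)\ge1/2$.

**Step 2: one factor.** Write $a=a_j$, $b=b_j=a^{-1/2}$, and $r^2=|y|^2+b^2$. Then
$$q_j=a^2(w-b^2-ibp)(w-b^2+ibp).$$
The zeros of this quartic in $\zeta$ are $z,z',\bar z,\bar z'$, where
$$z+z'=p_0-ib,\qquad z^2+z'^2=r^2,\qquad|z|\le|z'|.$$
Thus $|z'|\ge r/\sqrt2$, so $|z'-x|\ge r/25$. If $|z|\ge r/20$, then also $|z-x|\ge r/25$. If $|z|<r/20$, the second equation gives $|\operatorname{Re}z'|\ge0.99r$ and $|\operatorname{Im}z'|\le|\operatorname{Im}z|/19$. The first equation then gives $|\operatorname{Im}z|\ge0.95b$. In both cases, all zeros are at distance at least $b/25$ from $x$.

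A conjugate pair $z,\bar z$ contributes to $|q_j(x+is)|/q_j(x)$ the factor
$$(1+2\kappa u+u^2)^{1/2},\qquad u=\frac{s^2}{|x-z|^2},\qquad\kappa=1-\frac{2(\operatorname{Im}z)^2}{|x-z|^2}.$$
This factor is at most $1+u$. It is also at most $\exp\big(s^2/(2(\operatorname{Im}z)^2)\big)$: use $1+u\le e^u$ if $\kappa\ge0$, and $1+u^2\le e^u$ if $\kappa<0$. Apply the second bound to $z$ when $|z|<r/20$, and the first bound in all other cases. We obtain
$$\frac{|F_j(x+is)|}{F_j(x)}\le\Big(1+\frac{625s^2}{r^2}\Big)^2e^{-a_js^2/3}.\tag{7}$$
The distance to the zeros also gives
$$(\log q_j)^{(m)}(\zeta)=O(a_j^{m/2})\qquad\text{for }|\zeta-x|\le b_j/50,\quad m=1,2,3.\tag{8}$$
Finally, let $L\ge|y|$ and $b_j\ge20L$. On $|\zeta|\le3L$ we have $|q_j-1|<1/2$ and $\log F_j=O(a_j^2L^4)$. Cauchy's estimates give
$$(\log F_j)^{(m)}(\zeta)=O(a_j^2L^{4-m})\qquad\text{for }|\zeta|\le2L,\quad m=1,2.\tag{9}$$

**Step 3: the product.** The condition $b_j<20L$ means $j<400\delta L^2$. Hence
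$$\sum_{b_j<20L}1=O(\delta L^2),\qquad\sum_{b_j<20L}a_j^{1/2}=O(\delta L),\qquad\sum_{b_j\ge20L}a_j^2=O(\delta/L^2).\tag{10}$$
Take $L^2=|y|^2+s^2$. The logarithm of the right side of (7) is at most $-a_js^2/6+O(s^2/L^2)$. To see this, use $r\ge|y|$ if $|s|\le|y|$, and $r\ge b_j$ otherwise. We use this bound when $b_j<20L$.

When $b_j\ge20L$, the logarithm of the left side of (7) is $O(a_j^2L^2s^2)$ by (9), because $\log F_j$ is real on the real axis. Summing with (10) gives, for small $\delta$,
$$|F(x+is)|\le F(x)e^{-\Lambda s^2/6},\qquad\Lambda=1+\sum_{b_j<20|y|}a_j.\tag{11}$$
The same bound holds with $F$ replaced by any $F/F_j$, since $a_j\le\delta$ and the factor $e^{-\nu/2}$ contributes $e^{-s^2/2}$.

**Step 4: positivity.** Let $h=\log F$. Letting $s\to0$ in (11) gives $h''(x)\ge\Lambda/3$ throughout $|x|\le|y|/100$. Estimates (8)–(10), with $L=|y|$, give $h'(0)=O(\delta|y|)$ and $h''(x)=O(\Lambda)$. For small $\delta$, we can therefore choose $x$ in this interval with $h'(x)=0$.

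By (8), $h'''=O(\delta^{3/2})$ within distance $\delta^{-1/2}/50$ of $x$. For $|s|\le\delta^{-1/2}/50$, it follows that
$$F(x+is)=F(x)\exp\big(-h''(x)s^2/2+O(\delta^{3/2}|s|^3)\big).$$
Substitute $s=\Lambda^{-1/2}\tau$ and use (11) for the tails. As $\delta\to0$, uniformly in $J$ and $y$,
$$\int F(x+is)\,ds=F(x)\Lambda^{-1/2}\Big(\sqrt{2\pi\Lambda/h''(x)}+o(1)\Big)\ge c_0F(x)\Lambda^{-1/2}\tag{12}$$
for an absolute constant $c_0>0$.

It remains to control the variation of $W$. With $\zeta=x+is$,
$$\frac{q_j(\zeta)}{q_j(x)}\big(W_j(\zeta)-W_j(x)\big)=\frac{a_j}{q_j(x)}\Big[(1-a_jw(x))\Big(\frac{q_j(\zeta)}{q_j(x)}-1\Big)+a_j\big(w(\zeta)-w(x)\big)\Big].$$
Both $|1-a_jw(x)|$ and $a_j^{1/2}|y|$ are at most $2q_j(x)$. Moreover,
$$\Big|\frac{q_j(\zeta)}{q_j(x)}-1\Big|\le(1+25a_j^{1/2}|s|)^4-1,\qquad|w(\zeta)-w(x)|\le2|y||s|+s^2.$$
The preceding expression is thus $O(a_j^{3/2}(1+s^4))$. Using (11) for $F/F_j$ and summing over $j$ gives
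$$\int|F(\zeta)(W(\zeta)-W(x))|\,ds=O(\delta^{3/2})\,F(x)\Lambda^{-1/2}.$$
Together with (6), (12), and $W(x)\ge1/2$, this proves $g_J(y)>0$ for all $J$ and all $y\ne0$, once $\delta$ is small enough.

**Step 5: the limit.** The functions $f_J$ decrease to an even function $f$, which is positive because $\sum a_j^2<\infty$. The normalized densities $g_J$ therefore form a tight family. Any weak limit point is invariant under every $R_\theta$ and has pair densities proportional to $f\otimes f$.

Since $f\le f_J$ for all $J$ and $\sum a_j=\infty$, we have $\int e^{\lambda y^2}f(y)\,dy<\infty$ for all $\lambda$. The entries are thus Gaussian-free, as in the proof of Proposition 1. Rescaling them to unit variance completes the proof. $\square$
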